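# Statistically Efficient Policy Search: Exact Minimax Regret for Stochastic and Deterministic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy search looks for the best member of a parametric policy class by interacting with an unknown Markov decision process. We determine its local asymptotic minimax regret, including the leading constant, for smooth nonparametric dynamics and a nondegenerate optimum. For stochastic policies, the regret over $N$ episodes is $\frac12\operatorname{tr}(A^{-1}V)\log N$, where $A$ is the curvature of the policy value and $V$ is the efficiency bound of the policy gradient. For deterministic policies, we derive an efficiency bound under vanishing exploration and show that the regret is $\sqrt{\Gamma N}$. The constant $\Gamma$ solves a design problem that trades this bound against the cost of exploring. It never exceeds the product of the parameter dimension, the action dimension and the variance of the return, and this is sharp. When the class contains an optimal policy, we obtain the exact constant for ordinary regret among all algorithms.

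## 1 Introduction

Policy gradients are estimated in order to learn good policies. Kallus and Uehara (2020a) found the smallest variance with which a policy gradient can be estimated from logged data, and attained it with their estimator EOPPG. Their learning guarantees are upper bounds, so they do not say whether that variance is the true price of learning. They also left deterministic policies as an open problem.

We address both questions for a learner that collects its own data and pays for every episode. The efficiency bound of the gradient turns out to determine the best possible regret exactly.

Consider a Markov decision process (MDP) with steps $t=0,\dots,H$ and policies $\pi^\theta$, $\theta\in\Theta\subset\mathbb R^D$. Write

$$Y=\sum_t r_t,\qquad J(\theta)=\mathbb E_\theta Y,\qquad Z(\theta)=\nabla J(\theta),\qquad A=-\nabla^2J(\theta^*),$$

where $\theta^*$ maximizes $J$. A learner with returns $Y_1,\dots,Y_N$ has regret $NJ(\theta^*)-\mathbb E\sum_nY_n$.

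**Table 1.** Local minimax regret, up to a factor $1+o(1)$.

| Policies | The learner may play | MDPs | Regret |
|---|---|---|---|
| Stochastic | any $\pi^\theta$ | nonparametric | $\frac12\operatorname{tr}(A^{-1}V_{\rm MDP})\log N$ |
| Deterministic (a) | any $\pi^\theta$ | nonparametric | $\sqrt{\Gamma_aN}$ |
| Deterministic (b) | $\pi^\theta$ plus action noise | $q$ concave in the action | $\sqrt{\Gamma_bN}$ |
| Deterministic (c) | anything | some $\pi^\theta$ is optimal | $\sqrt{\Gamma_cN}$ |

Our contributions are:

- **(Section 2)** We derive an efficiency bound for deterministic policy gradients, and prove the lower bounds in Table 1 against all adaptive learners.
- **(Sections 3.1–3.3)** We attain the same constants with algorithms that do not know the MDP.
- **(Section 3.4)** We show that $\Gamma\le kD\operatorname{var}(Y)$ for $k$-dimensional actions, with equality in an example. We also solve the design problem in closed form in two cases.

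### 1.1 Notation and definitions

**MDPs.** States lie in $[0,1]^d$, actions in $[-1,1]^k$ and rewards in $[0,1]$. An MDP $M$ consists of an initial density and densities $p_t(r,s'\mid s,a)$. These are taken with respect to a fixed probability measure on rewards and Lebesgue measure on states.

Fix an integer $\beta\ge3$ with $\beta>(d+k)/2$. We assume that the densities have continuous, uniformly bounded derivatives in $(s,a,s')$ up to order $\beta$, and write $\|\cdot\|_\beta$ for the corresponding norm. The initial density and the marginals $p_t(s'\mid s,a)$ are positive. We reserve *smooth* for functions with bounded derivatives of every order.

We call $M$ *regular* if $\theta^*$ is unique and interior, and $A\succ0$. Then

$$J(\theta^*)-J(\theta)\ge c_0\|\theta-\theta^*\|^2$$

for some $c_0>0$, uniformly over nearby MDPs. Concavity of $J$ is not assumed.

**Policies.** The set $\Theta$ is compact and convex.

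- A *stochastic* class has positive densities $\pi_t^\theta(a\mid s)$, smooth in $(\theta,s,a)$.
- A *deterministic* class has actions $\pi_t^\theta(s)\in(-1,1)^k$, smooth in $(\theta,s)$. We assume that $\Phi_t(s)=\nabla_\theta\pi_t^\theta(s)\in\mathbb R^{k\times D}$ has rank $k$, as it does when the policy has an intercept.

**Value functions.** Let $q_t,v_t$ be the value functions of $\pi^\theta$, with $v_{H+1}=0$, and let $\langle f\rangle=\sum_t\mathbb E_\theta f_t(s_t)$. For deterministic policies, define at $a=\pi^\theta_t(s)$

$$\sigma_t^2(s)=\operatorname{var}[r_t+v_{t+1}(s_{t+1})\mid s,a],\qquad R_t(s)=-\nabla_a^2q_t(s,a).$$

These quantities are evaluated at $\theta^*$ unless another parameter is named. We often drop the index $t$. For any way of choosing actions, telescoping gives

$$J(\theta)-\mathbb EY=\sum_t\mathbb E[v_t^\theta(s_t)-q^\theta_t(s_t,a_t)].\tag{1}$$

**Local regret.** For a given learner, $\operatorname{Reg}_N(M,\eta)$ is its largest regret over MDPs $M'$ in the model with $\|M'-M\|_\beta\le\eta$. We write $L=\log N$, and $\tilde O$ hides logarithmic factors. The horizon and dimensions are fixed.

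### 1.2 Related literature

**Efficient policy gradients.** Ni et al. (2022) study optimal gradient estimation with function approximation. Kallus and Uehara (2020b) estimate deterministic policy gradients by kernel smoothing under a fixed behavior policy. Recent lower bounds for policy optimization identify optimal rates, but not constants (Cesani et al., 2026; Paczolay et al., 2026).

**Exact regret constants.** The theory of Graves and Lai (1997) concerns the cost of ruling out separated suboptimal decisions. Our stochastic result is closer to Lai and Robbins (1979), who obtained the logarithmic cost of adaptive stochastic approximation. It is a semiparametric MDP counterpart of their result.

**Square-root regret.** Square-root rates are known for zeroth-order optimization (Shamir, 2013), dynamic pricing (Keskin and Zeevi, 2014) and linear quadratic control (Simchowitz and Foster, 2020). Keskin and Zeevi (2014) and Ziemann and Sandberg (2022) prove lower bounds with the van Trees inequality. The former also use the dispersion of past decisions as a measure of information, an idea we build on.

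Experiment design for parametric control problems appears in Wagenmaker et al. (2021) and Colin et al. (2022). Vemula et al. (2019) compare parameter noise with action noise through rates. To our knowledge, matching regret constants were not known for policy search in nonparametric MDPs.

## 2 Efficiency Bounds for $Z(\theta)$ and for Regret

### 2.1 Stochastic policies

Let $g_t=\nabla_\theta\log\pi_t^\theta(a_t\mid s_t)$, and set

$$d_t^q=\nabla_\theta q_t,\qquad d^v_t=\nabla_\theta v_t,\qquad d_t^\mu=\mathbb E_\theta\Big[\sum_{j\le t}g_j\Bigm| s_t,a_t\Big].$$

For data drawn from $\pi^\theta$, the efficient influence function of Kallus and Uehara (2020a) is

$$\xi=d_0^v+\sum_t\xi_t,\qquad \xi_t=d_t^\mu(r_t+v_{t+1}-q_t)+d_{t+1}^v-d_t^q.\tag{2}$$

The $\xi_t$ are martingale differences. We let $V_{\rm MDP}=\operatorname{var}(\xi)$ at $\theta^*$.

### 2.2 Deterministic policies

A deterministic policy must be perturbed before its gradient can be estimated. A *design* $\mathfrak d=(S,\Sigma)$ consists of a $D\times D$ matrix $S\succeq0$ and continuous $k\times k$ matrices $\Sigma_t(s)\succeq0$. To run it around $\theta$ at scale $h$, draw independent vectors of fair signs $\omega,\omega_0,\dots,\omega_H$ and play

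$$a_t=\pi_t^{\theta+hS^{1/2}\omega}(s_t)+h\Sigma_t(s_t)^{1/2}\omega_t.$$

To first order, the action moves by $h\varepsilon_t$, where $\varepsilon_t=\Phi S^{1/2}\omega+\Sigma^{1/2}\omega_t$. Define

$$K=\Phi S\Phi^\top+\Sigma,\qquad V(\mathfrak d)=\langle\sigma^2\Phi^\top K^{-1}\Phi\rangle,\qquad c(\mathfrak d)=\operatorname{tr}(AS)+\langle\operatorname{tr}R\Sigma\rangle.$$

Theorem 3 will show that an episode of this exploration costs about $h^2c(\mathfrak d)/2$.

**Theorem 1 (Efficiency bound).** *Suppose $n$ episodes are logged around an interior $\theta$ under a design with $S\succ0$, where $h\to0$ and $nh^2\to\infty$. For every estimator $\hat Z$, vector $b$ and $\eta>0$,*

$$\liminf_n\ nh^2\sup_{\|M'-M\|_\beta\le\eta}\mathbb E_{M'}\big(b^\top(\hat Z-Z_{M'}(\theta))\big)^2\ \ge\ b^\top V(\mathfrak d)b,$$

*where $V$ is evaluated at $\theta$.*

For regret we consider three settings. The first two restrict the learner, since leaving a misspecified class could make regret negative.

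- **(a)** The learner plays some $\pi^{\theta_n}$ in episode $n$. Admissible designs have $S\succ0$ and $\Sigma=0$.
- **(b)** The learner may also add any action noise that has mean zero given the past and the current state. We assume $\nabla_a^2q_t^\theta\prec0$ everywhere, so that noise is costly. Admissible designs have $S\succ0$.
- **(c)** The learner may choose arbitrary actions, and the model consists of the MDPs in which some $\pi^\theta$ is optimal among all policies. We assume that $M$ is smooth, that $\sigma>0$ and $R\succ0$, and that $\pi_t^{\theta^*}(s)$ uniquely maximizes $q_t(s,\cdot)$. Admissible designs have $S=0$ and $\Sigma\succ0$.

In (c), identity (1) gives $A=\langle\Phi^\top R\Phi\rangle$. The smaller model permits a smaller variance, and we replace $V$ by

$$V(\mathfrak d)=A\,\langle\sigma^{-2}\Phi^\top R\Sigma R\Phi\rangle^{-1}A.$$

In each setting, let

$$\boxed{\ \Gamma=\inf_{\mathfrak d\ \text{admissible}}\ c(\mathfrak d)\,\operatorname{tr}\big(A^{-1}V(\mathfrak d)\big).\ }$$

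### 2.3 Lower bounds on regret

**Theorem 2.** *Let $M$ be regular. For every learner, which may know $M$ and $N$, and every $\eta>0$,*

$$\liminf_N\frac{\operatorname{Reg}_N(M,\eta)}{\log N}\ge\frac12\operatorname{tr}(A^{-1}V_{\rm MDP})\quad\text{for a stochastic class,}$$

$$\liminf_N\frac{\operatorname{Reg}_N(M,\eta)}{\sqrt N}\ge\sqrt\Gamma\quad\text{in each of (a), (b) and (c).}$$

The difficulty in the second bound is that a learner's mistakes also perturb its actions, and so might provide exploration for free. Bounding the information by the total regret would give only half the constant.

To see how the other half is recovered, take $A=I$ and let $\bar\theta$ be the average parameter played. Then

$$\sum_n\|\theta_n-\theta^*\|^2=\sum_n\|\theta_n-\bar\theta\|^2+N\|\bar\theta-\theta^*\|^2.$$

We show that only the first term on the right buys information, while the second is an estimation error. This requires perturbing the MDP in a direction that is invisible to $\pi^{\bar\theta}$. That direction depends on the whole data set, and Appendix A gives a van Trees inequality that allows it.

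## 3 Efficient Policy Search

### 3.1 The gradient estimator

Given a critic $\hat v$ and continuous weights $\Psi_t(s)\in\mathbb R^{D\times k}$, let

$$\hat\xi=\frac1h\sum_t\Psi_t(s_t)\,\varepsilon_t\,\big(r_t+\hat v_{t+1}(s_{t+1})-\hat v_t(s_t)\big).\tag{3}$$

Correlating exploration noise with a prediction error is classical (Gullapalli, 1990). Converting parameter noise to the action noise it induces goes back to Rückstieß et al. (2008).

**Theorem 3.** *Run a design around $\theta$ with a fixed critic, and suppose $\epsilon=\max_t\|\hat v_t-v_t^\theta\|_{L^2}\le1$. Then*

$$\mathbb E\hat\xi=\langle\Psi K\nabla_aq\rangle+O(h^2+\epsilon),\qquad h^2\mathbb E\hat\xi\hat\xi^\top=\langle\sigma^2\Psi K\Psi^\top\rangle+O(h+\epsilon),$$

$$J(\theta)-\mathbb EY=\tfrac12h^2c(\mathfrak d)+O(h^3).$$

*Everything, including the Hessian in $c$, is evaluated at $\theta$. The constants are locally uniform in $M$ and polynomial in the sup norms of $S,\Sigma,\Psi$.*

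With $\Psi=\Phi^\top K^{-1}$, the leading terms are $\langle\Phi^\top\nabla_aq\rangle=Z(\theta)$ (Silver et al., 2014) and $V(\mathfrak d)$. The sample mean of (3) therefore attains the bound in Theorem 1 whenever $h^2+\epsilon=o((nh^2)^{-1/2})$.

### 3.2 Estimation of nuisance functions

Each nuisance is a $C^\beta$ regression function of $p\le d+k$ variables with a bounded response. The responses are:

- $\sum_{j\ge t}r_j$ for $v_t$ and $q_t$;
- $\sum_{j\le t}g_j$ for $d_t^\mu$;
- $\sum_{j>t}r_j\sum_{t<l\le j}g_l$ for $d_t^q$.

Given $n$ episodes, we use least squares over a minimal sup-norm $\epsilon$-net $\mathcal N$ of the $C^\beta$ ball of radius $\log n$. Here $\log|\mathcal N|=\tilde O(\epsilon^{-p/\beta})$ (Kolmogorov and Tikhomirov, 1959). By Bernstein's inequality and a union bound, the squared $L^2$ error is $\tilde O(\epsilon^2+\log|\mathcal N|/n)$ with probability at least $1-n^{-3}$. Taking $\epsilon=n^{-\beta/(2\beta+p)}$ gives error

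$$\tilde O\big(n^{-\beta/(2\beta+p)}\big),\qquad\text{where }\ \frac{\beta}{2\beta+p}>\frac14.\tag{4}$$

### 3.3 The algorithms

We omit the rounding of episode counts.

**Algorithm 1 (stochastic policies).** Start with an arbitrary $\vartheta\in\Theta$ and a block of 100 episodes from $\pi^\vartheta$. After $m$ episodes, run a block of length $m/\log m$ as follows.

1. Form the importance sampling estimate $\hat J$ from the previous block, and let $\bar\theta$ maximize it. Let $\hat A=-\nabla^2\hat J(\bar\theta)$, with eigenvalues clipped to $[1/\log m,\log m]$.
2. Project $\vartheta$ in the $\hat A$-norm onto $\Theta\cap B(\bar\theta,m^{-2/5})$. Play the resulting $\theta$ throughout the block.
3. Fit $q,d^q,d^\mu$ on the first $1/\log m$ fraction of the block. Set $\hat v=\mathbb E_{\pi^\theta}[\hat q\mid s]$ and $\hat d^v=\mathbb E_{\pi^\theta}[\hat d^q+g\hat q\mid s]$. Average (2) over the rest of the block to get the EOPPG estimate $\hat Z$.
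4. Record $\psi=\theta+\hat A^{-1}\hat Z$. Reset $\vartheta$ to the average of all recorded points, weighted by block length.

For deterministic policies, call a design together with weights $\Psi$ a *plan*. In (a) and (b) the weights are always $\Phi^\top K^{-1}$, evaluated at the center of exploration. In (c) they are free.

Fix increasing lists of at most $L$ admissible plans whose union over $N$ is dense in sup norm. We require the free entries of the listed plans to be bounded by $L$, with $S\succeq I/L$ in (a) and (b), and $\Sigma\succeq I/L$ in (c).

Choose $0<\gamma\le1/(40D)$ such that $1/(4\gamma)$ is an integer and $(1-3\gamma)\beta/(2\beta+d)>1/4+\gamma$. Set

$$n=N^{1-3\gamma},\qquad\varrho=N^{-1/4+\gamma},\qquad h_0=N^{-1/8}.$$

**Algorithm 2 (deterministic policies).**

1. *Locate.* Spread $N^{0.4}$ episodes evenly over a minimal $N^{-0.1/D}$-net of $\Theta$, and take the best point. Compute $\hat A$ there by second differences of mean returns, with step $N^{-0.05}$ and $N^{0.4}$ episodes per evaluation.
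2. *Refine.* For $b=N^{-2\gamma},N^{-3\gamma},\dots,N^{-1/4+2\gamma}$, take a Newton step using $\hat A$ and central differences with step $b$. Use $N^{1/2-\gamma}/b^2$ episodes per evaluation. Call the result $\tilde\theta$.
3. *Fit the critic* on $n$ episodes of $\pi^{\tilde\theta}$.
4. *Choose a plan.* Run each listed plan around $\tilde\theta$ at scale $h_0$ for $N^{0.7}$ episodes.
   - Let $\hat c$ be $2/h_0^2$ times the drop in mean return from step 3. Let $\hat\Omega$ be the sample second moment of $h_0\hat\xi$.
   - In (a) and (b), set $\hat A_\Psi=\hat A$. In (c), let column $i$ of $\hat A_\Psi$ be the mean of $-\hat\xi/h_0$ in another such run around $\tilde\theta+h_0e_i$.
   - Among plans with $\|\hat A_\Psi^{-1}\|\le L$, minimize $\hat c\hat e$, where $\hat e=\operatorname{tr}(\hat A\hat A_\Psi^{-1}\hat\Omega\hat A_\Psi^{-\top})+1/L$.
5. *Explore.* Run the chosen plan around $\tilde\theta$ for $n$ episodes, with $nh^2=\sqrt{N\hat e/\hat c}$. Let $\hat U$ be the mean of $\hat\xi$.
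6. *Commit* to the $\hat A$-norm projection of $\tilde\theta+\hat A_\Psi^{-1}\hat U$ onto $B(\tilde\theta,\varrho)$.

If an instruction is infeasible, the algorithm plays an arbitrary $\pi^\theta$ from then on.

**Theorem 4 (Efficiency).** *Under the assumptions of Theorem 2, Algorithms 1 and 2 satisfy, respectively,*

$$\lim_{\eta\downarrow0}\limsup_N\frac{\operatorname{Reg}_N(M,\eta)}{\log N}=\frac12\operatorname{tr}(A^{-1}V_{\rm MDP}),\qquad\lim_{\eta\downarrow0}\limsup_N\frac{\operatorname{Reg}_N(M,\eta)}{\sqrt N}=\sqrt\Gamma.$$

Neither algorithm knows $M$ or $\eta$.

### 3.4 Special cases

**Example 1 (The worst case).** The design $(A^{-1},0)$ has $c=D$ and $\operatorname{tr}(A^{-1}V)=k\langle\sigma^2\rangle\le k\operatorname{var}(Y)$. In (c), the design $(0,\Phi A^{-1}\Phi^\top)$ has the same cost and, by (6) below, no larger trace. Hence, in all three settings,

$$\Gamma\le kD\operatorname{var}(Y).$$

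The state dimension and the curvature do not appear, and the horizon enters only through $\operatorname{var}(Y)$. For affine feedback $D=k(d+1)$. This recovers, for nonlinear dynamics, the factor $\sqrt{k^2d}$ of Simchowitz and Foster (2020).

For equality, let the states be independent and uniform on $[0,1]$, and let rewards be Bernoulli with mean $\frac12-\|a\|^2/(4k)$. Let each action coordinate be linear in $(\cos2\pi js,\sin2\pi js)_{1\le j\le m}$, with $\Theta$ a small ball around 0. Then $D=2km$, $\sigma=\frac12$ and

$$R^{1/2}\Phi A^{-1}\Phi^\top R^{1/2}=\frac{2m}{H+1}I.$$

Every design in (c) therefore has $\operatorname{tr}(AV^{-1})=2m\,c/\operatorname{var}(Y)$. Since $\operatorname{tr}(A^{-1}V)\operatorname{tr}(AV^{-1})\ge D^2$, we get $\Gamma_c\ge kD\operatorname{var}(Y)$. Replacing $(S,\Sigma)$ by $(0,K)$ shows that $\Gamma_c\le\Gamma_b\le\Gamma_a$, so all three equal this value.

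**Example 2 (Optimal action noise).** In (b), suppose that $\pi^{\theta^*}$ happens to be optimal. Then $c=\langle\operatorname{tr}RK\rangle$ depends only on $K$, so parameter noise has no advantage over action noise. With $T=R^{1/2}\Phi A^{-1}\Phi^\top R^{1/2}$, the matrix Cauchy–Schwarz inequality gives

$$\sqrt{\Gamma_b}=\big\langle\sigma\operatorname{tr}T^{1/2}\big\rangle.$$

This value is approached as $K\to\sigma R^{-1/2}T^{1/2}R^{-1/2}$.

**Example 3 (Bandit optimization).** Take $H=0$, an irrelevant state and $\pi^\theta=\theta$. Then $\Gamma_a=\sigma^2\inf_S\operatorname{tr}(AS)\operatorname{tr}(A^{-1}S^{-1})=\sigma^2D^2$. The minimax regret is $(1+o(1))\sigma D\sqrt N$, whatever the Hessian.

## 4 Conclusions

The efficiency bound of the policy gradient fixes the leading constant of the regret of policy search. A stochastic optimum supplies its own exploration and gives logarithmic regret. A deterministic optimum gives square-root regret, with a constant set by optimal design.

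Our results are asymptotic and need smooth dynamics and a nondegenerate optimum. Algorithm 2 also needs to know $N$, and the searches over nets are not computationally efficient. Finite-sample versions and the exact constant for unknown $N$ remain open.

## Appendix A. Information Bounds with Data-Dependent Directions

The following is the van Trees argument (Gill and Levit, 1995) carried out conditionally on the data, as in Bacharach et al. (2019). Conditioning is what lets the directions depend on the data.

**Lemma 5.** *Let $z\in\mathbb R^m$ have independent coordinates with density proportional to $(1-z_j^2/\tau^2)^4$ on $[-\tau,\tau]$. Let the data have likelihood $\Lambda(z)$, where $\log\Lambda$ has two bounded continuous derivatives. Let $z\mapsto x_z\in\mathbb R^p$ be $C^1$. For any functions $\tilde x\in\mathbb R^p$ and $\nu_1,\dots,\nu_p\in\mathbb R^m$ of the data with $\|\nu_i\|\le2$,*

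$$\mathbb E\|\tilde x-x_z\|^2\ge\frac{\big(\sum_i\mathbb E\,\partial_{\nu_i}x_{z,i}\big)^2}{\sum_i\mathbb E[-\partial_{\nu_i}^2\log\Lambda]+C_{m,p}\tau^{-2}}.$$

*Proof.* Fix the data, and let $\varpi$ be the posterior density. It vanishes at the boundary, as does its gradient. Integration by parts gives

$$\int(\tilde x_i-x_{z,i})\,\partial_{\nu_i}\varpi=\int(\partial_{\nu_i}x_{z,i})\,\varpi,\qquad\int(\partial_{\nu_i}\log\varpi)^2\varpi=-\int(\partial_{\nu_i}^2\log\varpi)\,\varpi.$$

Sum over $i$, average over the data and apply Cauchy–Schwarz. The Hessian of the log prior has expected norm $O(\tau^{-2})$. ∎

**Tilts.** To *tilt* by $f_t(s,a)$ at $\theta$ is to multiply $p_t$ by $\exp\{f_t(s,a)(r+v^\theta_{t+1}(s'))\}$ and renormalize. For $f=u^\top W(s)(a-\pi^\theta(s))$,

$$\nabla_uJ_u(\theta')\big|_{u=0}=\sum_t\mathbb E_{\theta'}\Big[W\,(\pi^{\theta'}-\pi^\theta)\operatorname{cov}\big(r+v_{t+1}^\theta,\ r+v_{t+1}^{\theta'}\mid s_t,a_t\big)\Big].$$

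Differentiating at $\theta'=\theta$ gives

$$\partial_{u_i}Z_{u,j}(\theta)\big|_{u=0}=\langle\sigma^2W\Phi\rangle_{ij}.\tag{5}$$

The learner's own choices and randomization cancel from all likelihood ratios below.

## Appendix B. Proofs

### Proof of Theorem 1

Assume $b^\top Vb>0$, since otherwise there is nothing to prove. Use the tilt above with scalar $u$ and a smooth row vector $W$. Let $\tau\to0$ with $\tau^2nh^2\to\infty$.

Since $a_t-\pi^\theta_t(s_t)=h\varepsilon_t+O(h^2)$, the expected information is $nh^2(\langle\sigma^2WKW^\top\rangle+o(1))$. By Lemma 5 and (5), the limit inferior is at least

$$\langle\sigma^2W\Phi b\rangle^2\big/\langle\sigma^2WKW^\top\rangle.$$

Let $W$ tend uniformly to $b^\top\Phi^\top K^{-1}$. ∎

### Proof of Theorem 2

Both constants are invariant under affine changes of parameter, so assume $\theta^*=0$ and $A=I$. We construct priors supported on MDPs that converge to $M$ in $\|\cdot\|_\beta$, and bound the Bayes regret $\mathcal R$ from below. We may assume that the claimed constant is positive.

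**Part 1: stochastic policies.** Multiply the initial density by $\exp(u^\top d_0^v)$ and each $p_t$ by $\exp(u^\top\xi_t)$, and renormalize. Give $u$ the prior of Lemma 5 with $\tau=1/L$. At $u=0$,

$$\nabla_uJ_u(\theta)=\operatorname{cov}(d_0^v,v_0^\theta)+\sum_t\mathbb E_\theta[\xi_t(r_t+v_{t+1}^\theta)].$$

The derivative of this expression in $\theta$ at 0 is $\operatorname{var}(d_0^v)+\sum_t\mathbb E\xi_t\xi_t^\top=V_{\rm MDP}$. By the implicit function theorem, the maximizer $x_u$ of $J_u$ is $O(\tau)$ and has derivative $V_{\rm MDP}+o(1)$.

We may assume $\mathcal R\le L^2$. Quadratic growth and Cauchy–Schwarz then give

$$\sum_{i<n}\mathbb E\|\theta_i\|=O(n\tau+\sqrt n\,L)=o(n),$$

uniformly for $L^3\le n\le N$. The information in an episode is Lipschitz in $(u,\theta)$. So the first $n-1$ episodes carry information with trace $n(\operatorname{tr}V_{\rm MDP}+o(1))$.

Put $\tilde x=\theta_n1\{\|\theta_n\|\le L^{-1/2}\}$. The regret of episode $n$ is at least $(\frac12-o(1))\mathbb E\|\tilde x-x_u\|^2$. By Lemma 5 with $\nu_i=e_i$, this is at least $(\frac12-o(1))\operatorname{tr}V_{\rm MDP}/n$. Summing over $n$ proves the first claim.

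**Part 2: a least favorable direction.** We turn to deterministic policies. In (a) and (b), let $\mathcal W$ be the Hilbert space of $D\times k$ matrix fields with squared norm $\langle\sigma^2\|W\|_F^2\rangle$. In (c), let it be the subspace $\{P^\top\Phi^\top R/\sigma^2:P\in\mathbb R^{D\times D}\}$. Set

$$b(W)=\operatorname{tr}\langle\sigma^2W\Phi\rangle,\qquad \mathcal I(W,\mathfrak d)=\operatorname{tr}\langle\sigma^2WKW^\top\rangle.$$

Completing the square gives, in every setting,

$$\operatorname{tr}V(\mathfrak d)=\max_{W\in\mathcal W}\{2b(W)-\mathcal I(W,\mathfrak d)\}.\tag{6}$$

Fix an admissible $\mathfrak d_0$ and $\epsilon>0$. Over the designs $\epsilon\mathfrak d_0+\mathfrak d$ with $\mathfrak d$ admissible, the maximizers in (6) lie in one ball, which is weakly compact. The function $c+2b-\mathcal I$ is concave and weakly upper semicontinuous in $W$, and continuous and affine in the design. Its maximum over $W$ is $c+\operatorname{tr}V\ge2\sqrt\Gamma$.

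By Sion's (1958) minimax theorem, a single $W$ makes $c+2b-\mathcal I\ge2\sqrt\Gamma$ at all these designs. Scaling $\mathfrak d$ to zero gives $b(W)\ge\sqrt\Gamma-O(\epsilon)$. Scaling it to infinity gives $\mathcal I(W,\mathfrak d)\le c(\mathfrak d)$ for all admissible $\mathfrak d$, which means

$$\langle\sigma^2\Phi^\top W^\top W\Phi\rangle\preceq I\ \ \text{in (a), (b)};\qquad\sigma^2W^\top W\preceq R\ \text{ a.e. in (b), (c)}.\tag{7}$$

In (c), $W$ is smooth. In (a) and (b), set $W$ to zero where it is large, mollify it, and shrink it slightly. The constraints are convex with continuous coefficients, and their right sides are positive definite. So this produces a smooth $W$ that satisfies (7) everywhere, with an arbitrarily small loss in $b(W)$.

It remains to prove $\mathcal R\ge(b(W)-o(1))\sqrt N$ for such a $W$.

**Part 3: the prior.** Let $\tau=N^{-1/5}$ and $\rho=L^{-3}$, and write $\Delta=a-\pi^0(s)$. Let $\chi\in[0,1]$ be a fixed smooth function of $\Delta/\rho$ that equals 1 for $\|\Delta\|\le\rho/2$ and 0 for $\|\Delta\|\ge\rho$.

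Give $z=(u,w)\in\mathbb R^D\times\mathbb R^{D\times D}$ the prior of Lemma 5. Let $M_z$ be the tilt of $M$ at 0 by

$$f_z(s,a)=\lambda_z(s)^\top\chi\Delta-\operatorname{tr}\big(w^\top W(s)\Phi(s)\big),$$

and let $x_z$ be its optimal parameter. Near the actions of $\pi^0$ we have $\chi=1$, so the local calculations below do not involve $N$.

In (a) and (b), take $\lambda_z=W^\top u$. By (5) and the implicit function theorem, $x_z=O(\tau)$ has bounded derivatives and

$$\sum_i\partial_{u_i}x_{z,i}=b(W)+o(1).\tag{8}$$

In (c), write $W=P^\top\Phi^\top R/\sigma^2$. We choose $\lambda_{z,t}(s)$ backwards in $t$ so that, in $M_z$, the $q$-function of $\pi^{Pu}$ has zero action gradient at $\pi_t^{Pu}(s)$. For each $s$ this is a smooth system of $k$ equations in $k$ unknowns, solved by $\lambda=0$ at $z=0$.

At that point the Jacobian of the system in $\lambda$ is $\sigma^2I$. Its Jacobian in $u$ is $-R\Phi P$. Indeed, $u$ has no first-order effect on later values, because $\pi^0$ is optimal and the first term of $f_z$ vanishes at $\Delta=0$. Hence there is a smooth solution with $\partial_u\lambda=W^\top$ at $z=0$.

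The resulting $q$-functions converge in $C^2$ to those of $M$, so these critical actions are global maximizers. Thus $\pi^{Pu}$ is optimal, $M_z$ lies in the model, and $x_z=Pu$ satisfies (8).

In every setting, $\|M_z-M\|_\beta=O(\tau\rho^{-\beta})\to0$.

**Part 4: reduction to two inequalities.** We may assume $\mathcal R=O(\sqrt N)$. Unmarked sums run over all steps of all episodes. In every setting,

$$\mathbb E\sum\|a-\pi^{x_z}(s)\|^2=O(\sqrt N).\tag{9}$$

In (c) this follows from (1) and the quadratic growth of $v-q$. In (a) and (b) it follows from (13) below.

Call an array *negligible* if its expected sum of squares is $o(\sqrt N)$. Adding a negligible array changes an expected sum of squares of order $\sqrt N$ by $o(\sqrt N)$. Terms of size $O(\tau^2)$ are negligible. So are terms of size $O(\tau)1\{\|\Delta\|>\rho/2\}$, since by (9) the expected number of such steps is $\tilde O(\sqrt N)$. In particular,

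$$\chi\Delta-\Phi x_z=\chi\,(a-\pi^{x_z}(s))+\text{negligible}.\tag{10}$$

Let $\mathcal B$ be a centered ball of radius $O(\tau)$ containing every $x_z$. Parts 5 and 6 construct a statistic $\tilde x\in\mathcal B$ and a number $X\ge0$ such that, with $G=\chi\Delta-\Phi\tilde x$,

$$2\mathcal R\ge X+N\,\mathbb E\|\tilde x-x_z\|^2-o(\sqrt N),\tag{11}$$

$$\mathbb E\sum\sigma^2\|WG\|^2\le X+o(\sqrt N).\tag{12}$$

These two inequalities imply the theorem, as follows. First, (9)–(11) give $\mathbb E\sum\|G\|^2=O(\sqrt N)$. Apply Lemma 5 with the data-dependent directions

$$\nu_i=(e_i,\ e_i\tilde x^\top).$$

By (8), its numerator is $(b(W)+o(1))^2$. With $y=r+v_{t+1}(s')$, the denominator involves

$$-\partial_{\nu_i}^2\log\Lambda=\sum\operatorname{var}_z(y\mid s,a)\,(\partial_{\nu_i}f_z)^2-\sum\big(y-\mathbb E_z[y\mid s,a]\big)\,\partial_{\nu_i}^2f_z.$$

Expand the second sum in the coordinates of $\nu_i$. Given $z$, its coefficients are martingales with increments $O(\rho)$, so it contributes $O(\rho\sqrt N)$.

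In the first sum, the vector $(\partial_{\nu_i}f_z)_i$ equals $WG+O(\tau\|\chi\Delta\|)$, and the error is negligible. The variance is $\sigma^2+o(1)$ when $\|\Delta\|\le\rho$. On the other steps $G=O(\tau)$ is negligible.

By (12) and $\tau^{-2}=o(\sqrt N)$, the denominator is at most $X+o(\sqrt N)$. Substituting in (11) gives

$$2\mathcal R\ge X+\frac{N(b(W)+o(1))^2}{X+o(\sqrt N)}-o(\sqrt N)\ge(2b(W)-o(1))\sqrt N.$$

**Part 5: settings (a) and (b).** Write $a=\pi^{\theta_n}(s)+\zeta$, where $\zeta=0$ in (a). By (1), and because the noise has conditional mean zero, the regret of episode $n$ is the expectation of

$$J_z(x_z)-J_z(\theta_n)+\sum_t\big[q(s,\pi^{\theta_n})+\nabla_aq(s,\pi^{\theta_n})^\top\zeta-q(s,\pi^{\theta_n}+\zeta)\big].$$

Here $q$ belongs to $\pi^{\theta_n}$ in $M_z$. Quadratic growth and concavity give

$$\mathbb E\sum_n\|\theta_n-x_z\|^2+\mathbb E\sum\|\zeta\|^2=O(\sqrt N).\tag{13}$$

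Call episode $n$ *near* if $\|\theta_n\|\le L^{-2}$. In near episodes set $\theta_n'=\theta_n$ and $\zeta'=\zeta1\{\|\zeta\|\le1/L\}$. In the other episodes set both to zero. Those other episodes each cost at least a constant times $L^{-4}\gg\tau^2$. Taylor expansion in the near episodes therefore gives

$$2\mathcal R\ge(1-o(1))\,\mathbb E\Big[\sum_n\|\theta_n'-x_z\|^2+\sum\|\zeta'\|_R^2\Big].$$

Let $\tilde x$ minimize $\sum_n\|\theta_n'-x\|^2$ over $x\in\mathcal B$. Since $\mathcal B$ is convex,

$$\sum_n\|\theta_n'-x_z\|^2\ge\sum_n\|\theta_n'-\tilde x\|^2+N\|\tilde x-x_z\|^2.$$

This proves (11) with

$$X=\mathbb E\Big[\sum_n\|\theta_n'-\tilde x\|^2+\sum\|\zeta'\|_R^2\Big]=O(\sqrt N).$$

We now prove (12). The expected number of episodes that are not near is $O(L^4\sqrt N)$. Each contributes $O(\rho^2)=O(L^{-6})$, so they can be ignored. In near episodes, $\chi\neq0$ implies $\zeta=\zeta'$, and hence

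$$G=\chi\,\big(\Phi(\theta_n-\tilde x)+\zeta'\big)+O(\|\theta_n\|^2)+O(\tau)1\{\|\Delta\|>\rho/2\}.$$

Both errors are negligible, the first because $\|\theta_n\|^4=O(L^{-4}\|\theta_n-x_z\|^2+\tau^4)$. It thus suffices to bound $\mathbb EF(\tilde x)$, where

$$F(x)=\sum_{n\text{ near}}\sum_t\sigma^2\big\|W\big(\Phi(\theta_n-x)+\zeta'\big)\big\|^2.$$

For fixed $x$, replace the term of episode $n$ by its conditional expectation $\mathbb E_n$ given $z$, the past and $\theta_n$. Call the result $\bar F(x)$. The coefficients of the quadratic polynomial $F-\bar F$ are martingales with bounded increments. The constant coefficient has mean zero, and the others have expected size $O(\sqrt N)$. Therefore

$$\mathbb E[F(\tilde x)-\bar F(\tilde x)]=O(\tau\sqrt N).$$

Expand the square in $\bar F(x)$ for $x\in\mathcal B$. Each near episode has three contributions.

- *Parameter term.* The kernels are Lipschitz in the action. So each state law is within $O(L^{-2}+\mathbb E_n\sum_t\|\zeta\|)$ in total variation of its law under $(M,\pi^0)$. By (7) and $\|\theta_n-x\|=O(L^{-2})$, this term is at most
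$$\|\theta_n-x\|^2+O(L^{-2})\Big(\|\theta_n-x\|^2+\mathbb E_n\sum_t\|\zeta\|^2\Big).$$
- *Noise term.* By (7), this is at most $\mathbb E_n\sum_t\|\zeta'\|_R^2$.
- *Cross term.* The noise $\zeta$ has conditional mean zero, and $\|\zeta-\zeta'\|\le L\|\zeta\|^2$. So this term is $O(L^{-1})\,\mathbb E_n\sum_t\|\zeta\|^2$.

These bounds hold simultaneously for all $x\in\mathcal B$. Setting $x=\tilde x$ and using (13) proves (12).

**Part 6: setting (c).** By (1), Taylor expansion on $\{\chi\ne0\}$, and (10),

$$2\mathcal R\ge(1-o(1))\,\mathbb E\sum\chi^2\|a-\pi^{x_z}(s)\|_R^2\ge\mathbb E\sum\|\chi\Delta-\Phi x_z\|_R^2-o(\sqrt N).$$

Let $\tilde x$ minimize $\sum\|\chi\Delta-\Phi x\|_R^2$ over $\mathcal B$, and put $X=\mathbb E\sum\|G\|_R^2$. Then (12) follows at once from (7).

With $Q=\sum\Phi^\top R\Phi$, convexity of $\mathcal B$ gives

$$\sum\|\chi\Delta-\Phi x_z\|_R^2\ge\sum\|G\|_R^2+\|\tilde x-x_z\|_Q^2.$$

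Given $z$ and the past, the state laws in episode $n$ are within $O(\tau+\mathbb E_n\sum_t\|\Delta\|)$ of those under $(M,\pi^0)$. Also $\langle\Phi^\top R\Phi\rangle=I$. A martingale bound and (9) then give

$$\mathbb E\|Q-NI\|=O(\sqrt N+N\tau+N^{3/4})=O(N\tau).$$

Replacing $Q$ by $NI$ therefore costs $O(N\tau^3)=o(\sqrt N)$. This proves (11). ∎

### Proof of Theorem 3

The joint density of the signs, states and rewards has three bounded derivatives in $h$. The variable $h\hat\xi$ is a function of these that does not involve $h$. Flipping all signs shows that $m(h)=\mathbb E[h\hat\xi]$ is odd.

Suppose first that $\hat v=v^\theta$. Given the signs and the history up to $s_t$, the prediction error in (3) has mean

$$q_t(s_t,a_t)-v_t(s_t)=h\nabla_aq_t^\top\varepsilon_t+O(h^2).$$

At $h=0$ the states are independent of the signs, so $m'(0)=\langle\Psi K\nabla_aq\rangle$. Oddness gives $m(h)=hm'(0)+O(h^3)$. At $h=0$ the summands of $h\hat\xi$ are martingale differences, which gives the stated second moment up to $O(h)$.

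The critic error adds to $m$ an odd function with derivative $O(\epsilon)$, so it adds $O(h\epsilon)$. It changes $h\hat\xi$ by $O(\epsilon)$ in $L^2$, since the state densities are bounded.

For the last claim, expand $J(\theta+hS^{1/2}\omega)$ to second order. Then apply (1) at that parameter and expand $q$ to second order in the action noise. In both expansions the linear term has mean zero. ∎

### Proof of Theorem 4

By Theorem 2, only the upper bounds are needed. All estimates below are uniform over $M'$ in a small neighborhood of $M$, and all population quantities refer to $M'$.

**Part 1: Algorithm 1.** Let block $j$ have length $n_j$ and start after $m_j$ episodes.

The importance sampling summands have bounded derivatives in $\theta$ up to order three. Hoeffding's inequality on a net therefore gives $\|\hat J-J\|_{C^2}=\tilde O(m_j^{-1/2})$ with probability $1-O(m_j^{-2})$. Call the block *good* if this bound and (4) hold. Then $\bar\theta-\theta^*$ and $\hat A-A$ are $\tilde O(m_j^{-1/2})$, so the ball in step 2 contains $\theta^*$ for large $j$.

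Conditionally on the fitted nuisances, the bias of $\hat Z$ is

$$\sum_t\mathbb E_\theta\Big[(\hat d^\mu_t-d^\mu_t)\big((\hat v-v)_{t+1}-(\hat q-q)_t\big)\Big].$$

This is the doubly robust identity of Kallus and Uehara (2020a). It follows from $\mathbb E[\hat d_t^v-\hat d_t^q]=\mathbb E[g_t\hat q_t]$ and the telescoping identity

$$\sum_t\mathbb E\big[d_t^\mu\big((\hat v-v)_{t+1}-(\hat q-q)_t\big)\big]=-\sum_t\mathbb E[g_t(\hat q-q)_t].$$

By (4), the bias in a good block is $O(m_j^{-1/2-\kappa})$ for some $\kappa\in(0,1/4)$. The conditional variance of each summand of $\hat Z$ is $V_{\rm MDP}+o(1)$, and the Newton remainder is $O(m_j^{-4/5})$. In any block, all quantities involved are $\tilde O(1)$.

Hence $\psi_j-\theta^*=\alpha_j+b_j$, where the $\alpha_j$ are martingale differences and

$$\mathbb E\|\alpha_j\|_A^2\le\frac{\operatorname{tr}(A^{-1}V_{\rm MDP})+o(1)}{n_j},\qquad\|b_j\|_{L^2}=O(m_j^{-1/2-\kappa}).$$

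At the start of block $j$, the weighted average therefore satisfies

$$\mathbb E\|\vartheta-\theta^*\|_A^2\le\big(\operatorname{tr}(A^{-1}V_{\rm MDP})+o(1)\big)/m_j.$$

In a good block, the projection does not increase the $\hat A$-distance to $\theta^*$, and it keeps $\theta$ within $o(1)$ of $\theta^*$. So block $j$ has regret at most

$$\big(\tfrac12\operatorname{tr}(A^{-1}V_{\rm MDP})+o(1)\big)\,n_j/m_j.$$

Finally, $\sum_{j:m_j<N}n_j/m_j\sim\log N$, and the constant is continuous in $M'$.

**Part 2: Algorithm 2, steps 1–4.** By Hoeffding's inequality and (4), the following statements hold together with probability $1-O(1/N)$. The complementary event contributes $O(1)$ regret.

Step 1 returns a point within $o(N^{-2\gamma})$ of $\theta^*$, and $\hat A-A=O(N^{-2\gamma})$.

Suppose a round of step 2 starts within $b$ of $\theta^*$. It costs $O(N^{1/2-\gamma})$ and ends within

$$O(b^2+bN^{-2\gamma})+\tilde O(N^{-1/4+\gamma/2})\le bN^{-\gamma}.$$

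By induction, $\|\tilde\theta-\theta^*\|\le\varrho$.

Step 3 costs $O(n\varrho^2)=O(N^{1/2-\gamma})$ and gives critic error at most $N^{-1/4-\gamma}$. Step 4 costs $\tilde O(N^{0.7}h_0^2)=\tilde O(N^{0.45})$.

For a given plan, let $U(\theta)=\langle\Psi K\nabla_aq\rangle$, evaluated at $\theta$. Then

$$U(\theta)=-A_\Psi(\theta-\theta^*)+\tilde O(\|\theta-\theta^*\|^2).\tag{14}$$

In (a) and (b), $U=Z$ and $A_\Psi=A$. In (c), optimality gives $v^\theta-v^{\theta^*}=O(\|\theta-\theta^*\|^2)$. Hence

$$\nabla_aq^\theta(s,\pi^\theta(s))=-R\Phi(\theta-\theta^*)+O(\|\theta-\theta^*\|^2),$$

and (14) holds with $A_\Psi=\langle\Psi\Sigma R\Phi\rangle$. The same fact makes the critic accurate to $O(h_0^2)$ at $\tilde\theta+h_0e_i$. So in (c), Theorem 3 gives

$$\hat A_\Psi-A_\Psi=\tilde O\big(\varrho/h_0+h_0+h_0^{-2}N^{-0.35}\big)=\tilde O(N^{-0.1}).$$

Define, at $\theta^*$,

$$e=\operatorname{tr}\big(AA_\Psi^{-1}\langle\sigma^2\Psi K\Psi^\top\rangle A_\Psi^{-\top}\big).$$

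By Theorem 3, all estimation errors in step 4 are polynomially small in $N$, whereas $c$ is at least a constant times $1/L$. Uniformly over retained plans, therefore,

$$\hat c=(1+o(1))\,c,\qquad\hat e=(1+o(1))(e+1/L).$$

**Part 3: Algorithm 2, steps 5–6.** Condition on steps 1–4. We have $h^2=\tilde O(N^{-1/2+3\gamma})$. By Theorem 3, step 5 costs

$$\big(\tfrac12+o(1)\big)\,\hat c\,nh^2+o(\sqrt N).$$

By Theorem 3 and (14), the point $\tilde\theta+\hat A_\Psi^{-1}\hat U$ estimates $\theta^*$ with bias

$$\tilde O\big(\varrho N^{-2\gamma}+\varrho^2+h^2+N^{-1/4-\gamma}\big)=o(N^{-1/4}).$$

Its variance in the $A$-norm is at most $(1+o(1))\hat e/(nh^2)$. The projection acts as in Part 1, so step 6 costs at most

$$\big(\tfrac12+o(1)\big)\,N\hat e/(nh^2)+o(\sqrt N).$$

With the chosen $h$, the total regret is at most $(1+o(1))\sqrt{N\hat c\hat e}+o(\sqrt N)$.

It remains to compare $\hat c\hat e$ with $\Gamma$. We have $e=\operatorname{tr}(A^{-1}V(\mathfrak d))$ for every plan in (a) and (b), and for the weights $\Psi=\Phi^\top R/\sigma^2$ in (c). Given $\epsilon>0$, density provides a fixed listed plan for which, at $M$, the matrix $A_\Psi$ is invertible and $ce\le\Gamma+\epsilon$.

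This plan is retained for large $N$, and its value $ce$ is continuous in $M'$. Since step 4 minimizes $\hat c\hat e$, the chosen plan has $\hat c\hat e\le\Gamma+2\epsilon+o(1)$ when $\eta$ is small. Letting $\epsilon\downarrow0$ completes the proof. ∎
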